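# Which Tip to Expand: Optimal Efficiency of Heuristic Search in MDPs and AND/OR Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

With a consistent heuristic, A\* expands, up to ties, only states that every correct algorithm must expand. No comparable guarantee is known for AO\* and LAO\*, its counterparts for AND/OR graphs and Markov decision processes, and the rule by which they choose the next state has been left open. We give a rule with such a guarantee, and combine it with the value projection that Gupta et al. (2022) used to analyze reward shaping. For nonnegative rewards and a consistent heuristic $U$, it expands on every instance at most $\beta/(\beta-1)$ times as many states as any always-correct planner given $\beta U$, simultaneously for all $\beta>1$. This ratio is exactly optimal for deterministic planners, and randomization lowers it by at most $1$. When both planners receive the same heuristic $\beta U$, the best ratio is logarithmic in the number of states for most $\beta$, although it can be linear for a particular $\beta$. The guarantees extend to stochastic shortest paths with multiplicatively accurate heuristics. Two standard selection rules are exponentially worse.

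## 1 Introduction

Heuristic search solves large planning problems by examining a small part of the state space. For deterministic problems we know how small that part can be. Dechter and Pearl [9] proved that, given a consistent heuristic, every correct algorithm must expand every state that A\* expands, except for states whose estimate ties with the optimal cost. This property is called *optimal efficiency*.

When actions have several outcomes, the role of A\* passes to AO\* [17, 19] and LAO\* [12]. These algorithms compute the most promising partial policy and expand one of the unexpanded states, or *tips*, that it reaches. A path has one tip, but a policy has many. The choice among them matters for performance, yet the algorithms leave it open [3, 10].

The argument of Dechter and Pearl does not settle this choice. A stochastic action can be refuted by examining any one of many subsets of its outcomes, so no single outcome need be indispensable. The cheapest subset is not visible in advance. This leaves the following question.

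> *Is there a way of choosing tips that makes heuristic search in MDPs competitive, on every instance, with every other correct planner?*

Our starting point is a result on a different problem. Gupta, Pacchiano, Zhai, Kakade and Levine [11] study the regret of reinforcement learning with a shaping function. They clip optimistic values at $\beta$ times that function, and they scale exploration bonuses by it. They then charge all visits to an irrelevant region to a boundary set whose visit counts saturate.

We carry the clipping over to search, and the other two steps have analogues in our rule and its analysis. Each tip accumulates credit at a rate set by its reach probability and its heuristic value, and it is expanded when the credit saturates. We prove that a fixed share of all credit flows to *any* set of states that certifies the optimal value under the inflated heuristic $\beta U$. Every correct planner expands such a set, so all of our work can be charged to the competitor's.

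The inflation plays the role of the exception for ties in [9]: in a deterministic graph, slightly weakening a positive cost heuristic makes the tied states mandatory. We show that some slack of this kind is necessary, and we determine the best ratio for three forms of it.

## 2 Related Work

**Optimal Efficiency in Deterministic Search.** The theorem of [9] has been extended to cost algebras [13] and, with a factor of $2$ obtained through vertex cover, to bidirectional search [7]. The latter result is the closest to ours in spirit. Neither allows chance nodes.

**Heuristic Search in MDPs and AND/OR Graphs.** The classical efficiency results that we know of compare one search scheme under a better and a worse heuristic [5, 12]. Tip rules in use include expanding all tips of the best partial policy [12, 24] and expanding the tip that contributes most to the error [4, 21]. Bounded RTDP [18] samples outcomes in proportion to their probability times their uncertainty. The weight we give a tip is, apart from a correction for clipping, the contribution used in [4, 21]. Our rule differs by accumulating this weight over time. The problem-dependent analyses in [4, 16] give rates in terms of a measure of the near-optimal states, and do not compare with other planners on a given instance. To our knowledge, no such comparison was previously available.

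**Certificates and Partial Exploration.** Zhang and Sandholm [24] show that finding a certificate for a black-box game can take time exponential in its size, and they ask for algorithms with stronger guarantees. Our results give such guarantees for one fully informed player against chance. Křetínský and Meggendorfer [15] show that finding a smallest *core* of an MDP is NP-hard, and they give a best-effort algorithm. Appendix A.6 gives a constant-factor bicriteria guarantee for that problem.

**Competitive Analysis.** Raising credits until one saturates is the primal-dual method of Bar-Yehuda and Even [1], whose randomized form is due to Pitt [20]. Similar schemes compete with the cheapest certificate when evaluating a known function with priced inputs [6, 8]. Handicapping the competitor is resource augmentation [22]. Removing the handicap for most parameter values is Young's loose competitiveness [23]. Our hard instances resemble those for interleaving several algorithms [14]. The step specific to this paper is Lemma 5.3, which makes these methods apply to an unknown MDP.

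## 3 Overview

An instance $\mathcal M$ has a finite state set $\mathcal S$, a start state $s_0$, and a finite nonempty set of actions at each state. Rewards are $r(s,a)\in\mathbb R$ and transition weights are $P(s'|s,a)\ge0$. Write
$$T_aV(s)=r(s,a)+\sum_{s'}P(s'|s,a)V(s'),\qquad TV(s)=\max_aT_aV(s).$$
An action is *terminal* if all its weights are zero. A state is terminal if its only action is terminal.

**Assumption 1.** One of the following holds.

- (D) The graph of positive weights is acyclic.
- (S) Every action has total weight at most $1$, actions of total weight exactly $1$ have negative reward, and some stationary policy $\pi$ has $P_\pi^k\to0$.

Case (D) covers finite-horizon MDPs and additive AND/OR graphs. Case (S) covers stochastic shortest paths with positive costs, and discounted MDPs with the discount absorbed into $P$. In both cases $T$ has a unique fixed point $V^\star$, the optimal value function (Lemma C.1).

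**Assumption 2.** The planner is given heuristics $L,U:\mathcal S\to\mathbb R$ with $L\le V^\star\le U$.

We call $U$ *consistent* if $TU\le U$. We call $L$ a *floor* if $L(s)\le T_aL(s)$ for all $s,a$. The *nonnegative case* is $r\ge0$ and $L=0$. There $L$ is a floor, and if $U$ is consistent then so is $\beta U$ for all $\beta\ge1$.

A planner initially sees only $s_0$ and its heuristic values. *Expanding* a state that it has seen reveals that state's actions, rewards and weights, along with its successors and their heuristic values. A *tip* is a state that has been seen but not expanded. As in [9], the cost of a planner is its number of expansions.

A planner is *$\varepsilon$-correct* if it almost surely returns an interval of length at most $\varepsilon$ containing $V^\star(s_0)$, whenever Assumptions 1 and 2 hold and its upper heuristic is consistent. It is *exact* if it is $0$-correct. Competitors may be randomized, computationally unbounded, and tailored to the instance on which they are compared. They must remain correct on all other instances, so a planner given $\beta U$ cannot assume that its heuristic has been inflated.

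**Theorem 3.1 (Main, informal).** *Consider the nonnegative case with $U$ consistent. One deterministic planner has all of the following guarantees against every exact planner.*

1. *If the competitor is given $\beta U$, the ratio of expansions is at most $\beta/(\beta-1)$.*
2. *If both are given $\beta U$, the ratio is $O(\log|\mathcal S|)$ for most $\beta\in[1,2]$.*
3. *If both are given $U$, values lie in $[0,1]$, and $U$ exceeds $V^\star$ by at least a fixed factor greater than $1$, then accuracy $\varepsilon$ is reached with ratio $O(1/\varepsilon)$.*

*The first ratio is exactly optimal for deterministic planners. All three are optimal up to constant factors for randomized planners.*

For $K\subseteq\mathcal S$ and $f:\mathcal S\to\mathbb R$, let $\mathcal M[K,f]$ be the instance in which each $s\notin K$ is made terminal with reward $f(s)$. Its value function $V_K^f$ is the unique solution of
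$$V=TV\ \text{ on }K,\qquad V=f\ \text{ off }K .$$

**Contributions.** We give a tip rule (Section 4) and prove that it competes with the smallest certificate of the optimal value (Theorem 5.4). Under heuristic slack, the ratio does not depend on the horizon, the branching factor or the number of states. We then remove the slack for most scalings of the heuristic (Theorem 6.1) and prove matching lower bounds (Section 7).

## 4 The Credit-AO\* Algorithm

Let $E$ be the set of expanded states. The algorithm keeps an upper bound $\widehat V$ and a lower bound $\underline V$ on $V^\star$.

The upper bound is computed by Algorithm 2, which clips values at $U$ as in [11]. The lower bound is the value function of $\mathcal M[E,L]$ after adding a terminal action with reward $L(s)$ at every $s\in E$. Thus $\underline V=\max(L,T\underline V)$ on $E$, and $\underline V=L$ off $E$.

For $s\in E$, let $\pi(s)$ attain the maximum in $T\widehat V(s)$, and set
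$$\lambda(s)=\frac{\widehat V(s)-L(s)}{T\widehat V(s)-L(s)},\qquad B(s,s')=\lambda(s)P(s'|s,\pi(s)).$$
We take $\lambda(s)=1$ if the denominator is zero. The rows of $B$ outside $E$ are zero. The *bonus* of a state is
$$b(x)=\big(U(x)-L(x)\big)\sum_{k\ge0}B^k(s_0,x)\quad\text{for }x\notin E,\qquad b(x)=0\quad\text{for }x\in E. \tag{1}$$
Only tips can have positive bonus. We write $b(K)=\sum_{x\in K}b(x)$.

**Algorithm 1: Credit-AO\***

1. **Input** $L$, $U$ and an accuracy $\varepsilon\ge0$. Set $E=\emptyset$. Every state has credit $c(x)=0$.
2. **Repeat** the following round.
   - Compute $\widehat V$ and $\underline V$.
   - If $\widehat V(s_0)-\underline V(s_0)\le\varepsilon$, return $[\underline V(s_0),\widehat V(s_0)]$.
   - Compute $b$ from (1). *(Bonus scaling)*
   - Set $c\leftarrow c+t\,b$, where $t=\min_{x:\,b(x)>0}(1-c(x))/b(x)$.
   - Expand one tip $x$ with $b(x)>0$ and $c(x)=1$, and add it to $E$.

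**Algorithm 2: Evaluation with Projection**

1. Set $C=\emptyset$ and $\widehat V=U$.
2. **While** some $s\in E\setminus C$ has $T\widehat V(s)<U(s)$, add $s$ to $C$ and set $\widehat V=V_C^U$. *(Value projection)*

If $U$ is consistent, then $\lambda\equiv1$, and in an MDP $b(x)$ is the probability that $\pi$ first leaves $E$ at $x$, times $U(x)-L(x)$. The algorithm is then AO\* or LAO\* with a particular tip rule. Credits are never reset, and the factor $\beta$ is not an input.

## 5 Analyzing Credit-AO\*

We first record that the algorithm is well defined and correct, even for inconsistent heuristics. The results of this section are proved in Appendix A.

**Lemma 5.1.** *In every round:*

1. *$\widehat V=\min(U,T\widehat V)$ on $E$, and $\widehat V=U$ off $E$;*
2. *$L\le\underline V\le V^\star\le\widehat V\le U$;*
3. *$0\le\lambda\le1$ and $B^k\to0$;*
4. *$b(\mathcal S)\ge\widehat V(s_0)-\underline V(s_0)$.*

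A round that does not return therefore has $b(\mathcal S)>\varepsilon\ge0$, and it expands a new state.

### 5.1 Certificates for Pruning the State Space

In [11], an action is pruned when a one-step lookahead with the inflated heuristic shows it to be suboptimal. We allow a lookahead of any shape. Call $K\subseteq\mathcal S$ an *$\varepsilon$-certificate for $U$* if
$$V_K^U(s_0)\le V^\star(s_0)+\varepsilon .$$
Let $N_\varepsilon(U)$ be the least size of such a set.

**Lemma 5.2.** *If $U$ is consistent, the set expanded by an $\varepsilon$-correct planner given $(L,U)$ is almost surely an $\varepsilon$-certificate for $U$. Hence the planner makes at least $N_\varepsilon(U)$ expansions.*

The next inequality relates the current bonuses to every certificate at once. For $\eta\ge0$, call $U'$ an *$\eta$-weakening* of $U$ if $U'\ge U+\eta(U-L)$ and, in addition, either $U'$ is consistent or $L$ is a floor.

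**Lemma 5.3.** *Let $U'$ be an $\eta$-weakening of $U$. In every round and for every $K\subseteq\mathcal S$,*
$$V_K^{U'}(s_0)\ \ge\ \widehat V(s_0)+\eta\,b(\mathcal S\setminus K)-b(K).$$

We can now state the main result.

**Theorem 5.4.** *Let $N$ be the number of expansions made by Algorithm 1 on input $(L,U,\varepsilon)$.*

*(a) For every $\eta>0$ and every $\eta$-weakening $U'$ of $U$,*
$$N\le\Big(1+\frac1\eta\Big)N_0(U').$$
*If $0\le\varepsilon'<\eta\varepsilon$, then also*
$$N\le\frac{1+\eta}{\eta-\varepsilon'/\varepsilon}\,N_{\varepsilon'}(U').$$

*(b) In the nonnegative case, suppose that $V^\star\le(1-\theta)U$ for some $\theta\in(0,1]$. If $0\le\varepsilon'<\theta\varepsilon$, then*
$$N\le\frac{V^\star(s_0)+\theta\varepsilon}{\theta\varepsilon-\varepsilon'}\,N_{\varepsilon'}(U).$$

**Corollary 5.5 (Optimal efficiency).**

*(a) Consider the nonnegative case with $U$ consistent, and let $\beta>1$. Then $N$ is at most $\beta/(\beta-1)$ times the number of expansions of any exact planner given $\beta U$.*

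*(b) Let the costs $-r$ be nonnegative, and write $J^\star=-V^\star$. Let $0\le h\le J^\star\le\kappa h$, where $\kappa>1$ and $-h$ is consistent. Take $(L,U)=(-\kappa h,-h)$ and $0\le\alpha<1$. Then $N$ is at most $(\kappa-\alpha)/(1-\alpha)$ times the number of expansions of any exact planner given $(L,-\alpha h)$.*

Approximate competitors are covered as well. For example, in the setting of Corollary 5.5(a), Credit-AO\* is within a factor of $3$ of every planner that has the same accuracy and is given $3U$.

### 5.2 Proof Intuitions and Sketch for Theorem 5.4

**Certificates Attract Bonus.** Suppose that the heuristics are consistent, and let $K$ be a $0$-certificate for $U'$. Follow $\pi$ until it reaches a tip. With tips valued at $U$, this earns $\widehat V(s_0)\ge V^\star(s_0)$.

Now value the tips as the certificate does. Tips outside $K$ rise to $U'$, which adds at least $\eta\,b(\mathcal S\setminus K)$. Tips inside $K$ fall no lower than $L$, which removes at most $b(K)$. The result cannot exceed $V^\star(s_0)$, so
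$$b(K)\ge\eta\,b(\mathcal S\setminus K).$$
In a deterministic problem only one tip has positive bonus. That tip must then lie in every certificate, which is the conclusion of Dechter and Pearl.

**Charging.** In general, at least a fraction $\eta/(1+\eta)$ of all credit goes to $K$. The set $K$ can absorb at most $|K|$ units, and every expansion uses one unit. Hence $N\le(1+1/\eta)|K|$.

## 6 Practical Considerations: Equal Heuristics

One would also like to compare planners that have identical information. Section 7.2 shows that no useful ratio holds for every prescribed heuristic. However, the scale of a heuristic is often a free parameter, as $\beta$ is in [11], and on every instance the bad scales are rare.

**Theorem 6.1.** *Let $U_t=U+t(U-L)$ and $\tau,\delta\in(0,1]$. Suppose that $U_t$ is consistent for $0\le t\le2\tau$. For all $t\in[0,\tau]$ outside a set of measure at most $\delta\tau$, Algorithm 1 on input $(L,U_t,0)$ makes at most*
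$$\frac{9\,(1+\ln|\mathcal S|)}{\tau\delta}\;N_0(U_t)$$
*expansions. Every exact planner given the same $(L,U_t)$ makes at least $N_0(U_t)$.*

In the nonnegative case with $U$ consistent, take $\tau=1$. Then $U_t=\beta U$ with $\beta=1+t\in[1,2]$, and the ratio is $O(\delta^{-1}\log|\mathcal S|)$ for all but a fraction $\delta$ of the scales. With horizon $H$ and bounded branching this is $O(H/\delta)$. In the setting of Corollary 5.5(b), take $\tau=\min\{1,1/(2\kappa-2)\}$.

## 7 Hard Instances

All instances in this section are finite-horizon MDPs in the nonnegative case, with consistent heuristics and values in $[0,1]$. On each of them, a suitably tailored exact planner attains the certificate size. The lower bounds therefore hold against actual planners. Proofs are in Appendix B.

### 7.1 Can the ratios be improved?

**Theorem 7.1.** *Let $\beta\ge1$ and $0\le\varepsilon<1$ satisfy $\beta-1+\varepsilon>0$, and put $\rho=\beta/(\beta-1+\varepsilon)$.*

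*(a) For every deterministic $\varepsilon$-correct planner and every $R<\rho$, there is an instance on which the planner, given $U$, makes more than $R\cdot N_0(\beta U)$ expansions.*

*(b) The same holds in expectation for randomized planners, for every $R<\lceil\rho\rceil-1$.*

*For any $\theta<1$, the instances can be chosen to satisfy $V^\star\le(1-\theta)U$.*

Taking $\varepsilon=0$ shows that $\beta/(\beta-1)$ is the exact deterministic ratio. Taking $\beta=1$ gives a lower bound of $1/\varepsilon$, while Theorem 5.4(b) gives at most $1/(\theta\varepsilon)$ on these instances.

### 7.2 What happens without slack?

**Theorem 7.2.** *Fix an exact planner, possibly randomized.*

*(a) For every $n\ge2$ there is an instance with $2n+1$ states and $N_0(U)=2$ on which the planner, given $U$, makes at least $n/4$ expansions in expectation.*

*(b) For every $k\ge2$ there is an instance with fewer than $2^{k+1}$ states and the following property. If $\beta$ is uniform on $[1,2]$, then with probability at least $1/2$ the planner, given $\beta U$, makes more than $(k/8)N_0(\beta U)$ expansions.*

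Thus both the exceptional set and the logarithm in Theorem 6.1 are necessary.

### 7.3 Would a standard tip rule do as well?

**Proposition 7.3.** *Consider the rule that expands the tip of largest bonus, as in [4, 21], and the rule that expands all tips reached by $\pi$, as in [12, 24]. For each rule and each $H\ge2$, there is an instance with $N_0(2U)\le8H+1$ on which the rule, given $U$ and $\varepsilon=0$, makes at least $2^{H-1}-1$ expansions.*

On these instances Credit-AO\* makes at most $16H+2$ expansions.

## 8 Discussion

Optimal efficiency extends from graphs to MDPs and additive AND/OR graphs once the exception for ties is made quantitative. The required change to AO\* is one counter per tip. The analysis resembles the pruning argument of [11] but gives a comparison with all correct planners, by replacing the one-step boundary with an arbitrary certificate.

The optimal randomized ratio lies between $\lceil\beta/(\beta-1)\rceil-1$ and $\beta/(\beta-1)$, and we have not determined it exactly. It would also be useful to have similar guarantees for the number of Bellman backups, or for planners that can only sample transitions.

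## References

[1] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2, 1981.

[2] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16, 1991.

[3] B. Bonet and H. Geffner. Action selection for MDPs: Anytime AO\* vs. UCT. *AAAI*, 2012.

[4] L. Buşoniu and R. Munos. Optimistic planning for Markov decision processes. *AISTATS*, 2012.

[5] C.-L. Chang and J. R. Slagle. An admissible and optimal algorithm for searching AND/OR graphs. *Artificial Intelligence*, 2, 1971.

[6] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *STOC*, 2000.

[7] J. Chen, R. C. Holte, S. Zilles, and N. R. Sturtevant. Front-to-end bidirectional heuristic search with near-optimal node expansions. *IJCAI*, 2017.

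[8] F. Cicalese and E. S. Laber. On the competitive ratio of evaluating priced functions. *Journal of the ACM*, 58, 2011.

[9] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 32, 1985.

[10] C. Gao. On AO\*, proof number search and minimax search. arXiv:2103.16692, 2021.

[11] A. Gupta, A. Pacchiano, Y. Zhai, S. M. Kakade, and S. Levine. Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. *NeurIPS*, 2022.

[12] E. A. Hansen and S. Zilberstein. LAO\*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence*, 129, 2001.

[13] R. C. Holte and S. Zilles. On the optimal efficiency of cost-algebraic A\*. *AAAI*, 2019.

[14] M.-Y. Kao, Y. Ma, M. Sipser, and Y. Yin. Optimal constructions of hybrid algorithms. *Journal of Algorithms*, 29, 1998.

[15] J. Křetínský and T. Meggendorfer. Of cores: A partial-exploration framework for Markov decision processes. *Logical Methods in Computer Science*, 16, 2020.

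[16] E. Leurent and O.-A. Maillard. Monte-Carlo graph search: The value of merging similar states. *ACML*, 2020.

[17] A. Martelli and U. Montanari. Additive AND/OR graphs. *IJCAI*, 1973.

[18] H. B. McMahan, M. Likhachev, and G. J. Gordon. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. *ICML*, 2005.

[19] N. J. Nilsson. *Principles of Artificial Intelligence*. Tioga, 1980.

[20] L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

[21] S. Ross and B. Chaib-draa. AEMS: An anytime online search algorithm for approximate policy refinement in large POMDPs. *IJCAI*, 2007.

[22] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28, 1985.

[23] N. E. Young. The k-server dual and loose competitiveness for paging. *Algorithmica*, 11, 1994.

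[24] B. H. Zhang and T. Sandholm. Small Nash equilibrium certificates in very large games. *NeurIPS*, 2020.

## A Full Proofs

Throughout, "comparison" refers to Lemma C.2.

### A.1 Proof of Lemma 5.1

*Part 1.* When Algorithm 2 adds $s$ to $C$, the old $\widehat V$ satisfies $\widehat V\ge T\widehat V$ on $C\cup\{s\}$ and equals $U$ elsewhere. By comparison, the new $\widehat V$ is no larger. So $\widehat V\le U$ throughout. At termination, $\widehat V=T\widehat V\le U$ on $C$, and $\widehat V=U\le T\widehat V$ on $E\setminus C$.

*Part 2.* We have $\widehat V=V_C^U\ge V_C^{V^\star}=V^\star$. Also $V^\star\ge\max(L,TV^\star)$ everywhere, so comparison in the instance that defines $\underline V$ gives $\underline V\le V^\star$. The bound $L\le\underline V$ holds by definition.

*Part 3.* On $E$ we have $L\le\widehat V\le T\widehat V$, so $\lambda\in[0,1]$. In case (D), $B$ is nilpotent.

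In case (S), $B$ is bounded entrywise by the substochastic matrix $P'$ that has the rows of $P_\pi$ on $E$ and zero rows elsewhere. If $(P')^k\not\to0$, then $P'$ has a closed class in $E$ whose rows sum to $1$. All rewards of $\pi$ on this class are negative. Averaging $\widehat V\le r_\pi+P_\pi\widehat V$ under a stationary distribution of the class shows that their mean is nonnegative, a contradiction.

*Three tools.* The following are used for part 4 and again for Lemma 5.3. For $s\in E$ define
$$FV(s)=\lambda(s)\,T_{\pi(s)}V(s)+(1-\lambda(s))\,L(s).$$
On $E$ we have $F\widehat V=\widehat V$ and $FV-FV'=B(V-V')$. Moreover, for $s\in E$,
$$V(s)\ge\max\{L(s),TV(s)\}\quad\Longrightarrow\quad V(s)\ge FV(s). \tag{2}$$

Next let $G=\sum_{k\ge0}B^k$, a nonnegative matrix with $G=I+BG$. If $f$ vanishes on $E$, then $Gf=f$ off $E$ and $Gf=BGf$ on $E$. Hence
$$Z=\widehat V+Gf\quad\text{satisfies}\quad Z=FZ\ \text{ on }E,\qquad Z=U+f\ \text{ off }E. \tag{3}$$

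Finally there is a *maximum principle*. Suppose that at every state $s$, either $y(s)\le0$ or $y(s)\le By(s)$. Then $y\le0$. Indeed, the positive part satisfies $y_+\le By_+$, and so $y_+\le B^ky_+\to0$.

*Part 4.* Let $w=U-L$ off $E$ and $w=0$ on $E$. Then $Gw(s_0)=b(\mathcal S)$. By (3), the function $Y=\widehat V-Gw$ equals $L$ off $E$ and satisfies $Y=FY$ on $E$. By (2), $\underline V\ge F\underline V$ on $E$. Thus $Y-\underline V$ vanishes off $E$ and is at most $B(Y-\underline V)$ on $E$. The maximum principle gives $Y\le\underline V$, which at $s_0$ is part 4. ∎

If $L$ is a floor, then $L\le FL$ on $E$. The same argument applied to $L-Y$ then gives $L\le Y$, that is,
$$Gw\le\widehat V-L. \tag{4}$$

### A.2 Proof of Lemma 5.2

Suppose that with positive probability the planner expands exactly the set $K$. Consider $\mathcal M'=\mathcal M[K,U]$.

Since $U$ is consistent, comparison gives $L\le V^\star\le V_K^U\le U$. So Assumption 2 holds in $\mathcal M'$. The heuristic $U$ is also consistent in $\mathcal M'$: the condition is unchanged on $K$ and is an equality off $K$. The planner must therefore be correct on $\mathcal M'$.

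Expansions in $K$ have the same outcome in both instances. For every random seed that produces $K$ on $\mathcal M$, the two runs and their outputs coincide. For almost all such seeds, the output interval contains both $V^\star(s_0)$ and $V_K^U(s_0)$. Hence $K$ is an $\varepsilon$-certificate. There are finitely many sets $K$, so the lemma follows. ∎

### A.3 Proof of Lemma 5.3

Let $W=V_K^{U'}$. Since $U'\ge V^\star$, we have $W\ge V^\star\ge L$. Set $f=-w$ on $K$ and $f=\eta w$ off $K$, and let $Z=\widehat V+Gf$. Then $Z(s_0)$ is the right-hand side of the lemma. We check the hypothesis of the maximum principle for $y=Z-W$, using (3).

- If $s\notin E$ and $s\in K$, then $Z(s)=L(s)\le W(s)$.
- If $s\notin E$ and $s\notin K$, then $Z(s)=U(s)+\eta(U(s)-L(s))\le U'(s)=W(s)$.
- If $s\in E\cap K$, then $W(s)=TW(s)$. By (2), $W(s)\ge FW(s)$, and so $y(s)\le By(s)$.
- Let $s\in E\setminus K$, and suppose that $U'$ is consistent. Comparison gives $W\le U'$, so $TW(s)\le TU'(s)\le U'(s)=W(s)$. As in the previous case, $y(s)\le By(s)$.
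- Let $s\in E\setminus K$, and suppose that $L$ is a floor. By $f\le\eta w$, inequality (4) and $\widehat V\le U$,
$$Z(s)\le\widehat V(s)+\eta\big(\widehat V(s)-L(s)\big)\le U'(s)=W(s).$$

Therefore $Z\le W$. ∎

### A.4 Full Proof of Theorem 5.4

**Lemma A.1 (Charging).** *Fix $K\subseteq\mathcal S$ and $\rho>0$. If $b(K)\ge b(\mathcal S)/\rho$ in every round that expands a state, then $N\le\rho|K|$.*

*Proof.* No credit ever exceeds $1$, and every expanded state has credit $1$. A round raises the total credit by $t\,b(\mathcal S)$ and the credit of $K$ by $t\,b(K)$. At termination,
$$N\le\sum_{x\in\mathcal S}c(x)\le\rho\sum_{x\in K}c(x)\le\rho|K|.\qquad∎$$

*Proof of Theorem 5.4.* Let $K$ be a smallest $\varepsilon'$-certificate for an $\eta$-weakening $U'$. Fix a round that expands a state, and put $\Delta=\widehat V(s_0)-V^\star(s_0)\ge0$. Lemma 5.3 rearranges to
$$(1+\eta)\,b(K)\ \ge\ \eta\,b(\mathcal S)+\Delta-\varepsilon'. \tag{5}$$

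(a) For $\varepsilon'=0$, inequality (5) gives $b(K)\ge\frac{\eta}{1+\eta}b(\mathcal S)$. For $\varepsilon>0$ we have $b(\mathcal S)>\varepsilon$, so $\varepsilon'\le(\varepsilon'/\varepsilon)\,b(\mathcal S)$ and
$$b(K)\ge\frac{\eta-\varepsilon'/\varepsilon}{1+\eta}\,b(\mathcal S).$$
Lemma A.1 gives both bounds.

(b) Here $L=0$ is a floor, so $U$ is a $0$-weakening of itself. Let $C$ be the set found by Algorithm 2. Since $\underline V\ge T\underline V$ on $C$ and $\underline V\ge0$ everywhere, comparison gives $V_C^0\le\underline V$. By monotonicity and convexity (Lemma C.2),
$$V^\star=V_C^{V^\star}\le V_C^{(1-\theta)U}\le(1-\theta)V_C^U+\theta V_C^0\le(1-\theta)\widehat V+\theta\underline V .$$
Thus $\Delta\ge\theta(\widehat V(s_0)-\underline V(s_0))>\theta\varepsilon$.

By (5), $b(K)\ge\Delta-\varepsilon'$. By (4), $b(\mathcal S)\le V^\star(s_0)+\Delta$. The quotient of these two bounds is nondecreasing in $\Delta$, so
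$$\frac{b(K)}{b(\mathcal S)}\ge\frac{\theta\varepsilon-\varepsilon'}{V^\star(s_0)+\theta\varepsilon}.$$
Lemma A.1 completes the proof. ∎

*Proof of Corollary 5.5.* In (a), $\beta U$ is a consistent $(\beta-1)$-weakening of $U$. In (b), since $r\le0$,
$$T(-\alpha h)\le\alpha\,T(-h)\le-\alpha h.$$
So $-\alpha h$ is a consistent $\eta$-weakening with $\eta=(1-\alpha)/(\kappa-1)$. In both cases, combine Theorem 5.4(a) with Lemma 5.2. ∎

### A.5 Proof of Theorem 6.1

The last sentence of the theorem is Lemma 5.2. If $U(s_0)=L(s_0)$, the algorithm returns without expanding anything.

Otherwise put $n(t)=N_0(U_t)$. For $t>0$ we have $U_t(s_0)>V^\star(s_0)$, so $1\le n(t)\le|\mathcal S|$. The function $\phi=\ln n$ is nondecreasing, because $V_K^f$ is monotone in $f$. Let $\sigma=\tau\delta/(1+\ln|\mathcal S|)\le\tau$. Then
$$\int_0^\tau\big(\phi(t+\sigma)-\phi(t)\big)\,dt=\int_\tau^{\tau+\sigma}\phi-\int_0^\sigma\phi\ \le\ \sigma\ln|\mathcal S|\ \le\ \tau\delta .$$
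The integrand is nonnegative. By Markov's inequality, $n(t+\sigma)\le e\,n(t)$ outside a set of measure at most $\tau\delta$.

Now $U_{t+\sigma}=U_t+\frac{\sigma}{1+t}(U_t-L)$, and $U_{t+\sigma}$ is consistent. Outside the exceptional set, Theorem 5.4(a) bounds the number of expansions by
$$\frac{1+t+\sigma}{\sigma}\,n(t+\sigma)\le\frac{3e}{\sigma}\,n(t)\le\frac9\sigma\,n(t).\qquad∎$$

### A.6 Generalizations

**Returning a policy.** The proof of Theorem 5.4(a) uses the stopping test only through $b(\mathcal S)>\varepsilon$. Its bounds therefore still hold if the algorithm runs until $b(\mathcal S)\le\varepsilon$. Suppose that $\varepsilon=0$, $U$ is consistent and $U>L$. Then the final $\pi$ reaches no tip from $s_0$ and has value $\widehat V(s_0)\ge V^\star(s_0)$. It is a complete optimal policy from $s_0$, as in AO\*.

**Cores.** In a finite MDP, an *$\varepsilon$-core* is a set that every strategy, started at $s_0$, ever leaves with probability less than $\varepsilon$ [15]. The following result does not need Assumption 1.

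**Proposition A.2.** *For $0<\varepsilon'<\varepsilon\le1$, the credit rule finds an $\varepsilon$-core whose size is at most $\varepsilon/(\varepsilon-\varepsilon')$ times that of a smallest $\varepsilon'$-core. It expands no state outside the core that it returns.*

*Proof.* While $E$ is not an $\varepsilon$-core, choose a strategy that leaves $E$ with probability at least $\varepsilon$. Let $b(x)$ be the probability that its first state outside $E$ is $x$. Update credits and expand as in Algorithm 1. For any $\varepsilon'$-core $K$ we have $b(\mathcal S\setminus K)<\varepsilon'$, so $b(K)\ge(1-\varepsilon'/\varepsilon)\,b(\mathcal S)$. Apply Lemma A.1. ∎

## B Supporting Results for Section 7

A *corridor* of length $\ell$ is a deterministic path of $\ell$ states with zero rewards, the last of which is terminal.

In a *corridor instance*, $s_0$ has two actions. The *safe* action is terminal with reward $v\in[0,1]$. The *risky* action has reward $0$ and moves uniformly to the head of one of $n$ corridors. States are named by corridor and depth. We set $U=1$ on the corridors and $U(s_0)=u_0\ge1$.

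Then $U$ is consistent and $V^\star(s_0)=v$. For $\theta\in(0,1)$, the choice $u_0=1/(1-\theta)$ gives $V^\star\le(1-\theta)U$. If $K$ contains $s_0$ and exactly $j$ complete corridors, then
$$V_K^{\beta U}(s_0)=\max\{v,\ \beta(1-j/n)\}. \tag{6}$$

In every instance below, the safe action is optimal and is revealed by expanding $s_0$. A tailored planner can expand a smallest certificate, stop if its upper and lower bounds then agree, and otherwise search exhaustively. This planner is exact and attains the certificate size.

### B.1 Proof of Theorem 7.1

Note that $\rho>1$. Take integers $1\le m\le n$ with $n/m<\rho$, and set $v=\beta(1-m/n)$. The condition $n/m<\rho$ is equivalent to $v<1-\varepsilon$. Equation (6) and Lemma 5.2 give two facts.

- The state $s_0$ together with any $m$ corridors is a $0$-certificate for $\beta U$.
- An $\varepsilon$-correct planner given $U$ almost surely expands some complete corridor.

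(a) Choose $m,n$ with $R<n/m<\rho$. Run the planner with all corridors of length $Q+1$. It makes more than $Q$ corridor expansions. Let $x_i$ be the number of the first $Q$ of these that lie in corridor $i$.

Take the $m$ corridors with the smallest $x_i$, and shorten each to length $x_i+1$. This does not change the outcomes of the first $Q$ corridor expansions. On the new instance the planner still makes at least $Q$ expansions, whereas
$$N_0(\beta U)\le1+m+Qm/n.$$
The ratio exceeds $R$ for large $Q$.

(b) Take $m=1$ and $n=\lceil\rho\rceil-1$. In the base instance, all corridors have length $nJ+1$. For $i\le n$ and $\ell\le J$, obtain $\mathcal M_{i,\ell}$ by shortening corridor $i$ to length $\ell$. In $\mathcal M_{i,\ell}$ we have $N_0(\beta U)\le\ell+1$.

Fix the planner's seed. Almost surely it makes at least $nJ+1$ corridor expansions on the base instance. Let $q(i,\ell)$ be the position, among these expansions, of state $\ell$ of corridor $i$. Set $q(i,\ell)=nJ+1$ if that position is larger or does not exist. The run on $\mathcal M_{i,\ell}$ agrees with the base run until this state is expanded, so it makes at least $q(i,\ell)$ expansions.

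The $p$-th smallest of the $nJ$ numbers $q(i,\ell)$ is at least $p$. By the rearrangement inequality,
$$\sum_{i,\ell}\frac{q(i,\ell)}{\ell^2}\ge\sum_{\ell=1}^J\frac{n^2(\ell-1)}{\ell^2}=n^2\ln J-O(n^2).$$
On the other hand,
$$\sum_{i,\ell}\frac{\ell+1}{\ell^2}=n\ln J+O(n).$$
Take expectations over the seed. Since $R<n$, for large $J$ some $\mathcal M_{i,\ell}$ has expected cost greater than $R(\ell+1)$. ∎

### B.2 Proof of Theorem 7.2

(a) Let the safe reward be $1-1/n$, and let the risky action move uniformly to $y_1,\dots,y_n$. One uniformly random $y_i$ is terminal with reward $0$. The others move, with reward $0$, to the head of one common corridor of length $n$. Let $U\equiv1$.

The state $s_0$ and the special $y_i$ form a $0$-certificate. Every $0$-certificate contains $s_0$, and also contains either the special state or the whole corridor. The first $\lfloor n/2\rfloor$ expansions cannot finish the corridor, and they find the special state with probability at most $1/2$. By Lemma 5.2, the expected cost is at least $n/4$ for some $i$.

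(b) Take a corridor instance with $v=u_0=1$ and $k$ corridors, whose lengths are $2,4,\dots,2^k$ in uniformly random order. It has $2^{k+1}-1$ states.

Fix $\beta\in(1,2]$ and put $j=\lceil k(1-1/\beta)\rceil$, so that $1\le j\le\lceil k/2\rceil$. By (6), the $0$-certificates for $\beta U$ are the sets that contain $s_0$ and at least $j$ complete corridors. Hence $N_0(\beta U)=2^{j+1}-1$.

Call a corridor *long* if its length is at least $2^j$. There are $k-j+1\ge k/2$ long corridors, and the planner must finish at least one.

Put $Q=k2^j/4$, so that $Q>(k/8)N_0(\beta U)$. Condition on the seed and on the positions and lengths of the short corridors. Consider a reference run in which every long corridor has length $\lceil Q\rceil+1$. Let $x_i$ count those of its first $\lfloor Q\rfloor$ expansions that lie in long corridor $i$.

The actual run agrees with the reference run until it finishes a long corridor. It can do so within $Q$ expansions only if some long corridor $i$ has length at most $x_i$. At most $x_i/2^j$ of the long lengths are this small. So the probability of this event is at most
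$$\sum_i\frac{x_i/2^j}{k/2}\le\frac{2Q}{k2^j}=\frac12 .$$
Averaging over $\beta$ and the random order shows that some fixed order has the stated property. ∎

### B.3 Proof of Proposition 7.3

Let $U\equiv1$, let the safe reward be $1/2$, and let all other rewards be zero. The risky action enters each of $8$ corridors of length $H$ with probability $7/64$. With probability $1/8$ it enters a complete binary tree with $H$ levels, whose leaves are terminal.

For the set $K$ consisting of $s_0$ and the corridors, $V_K^{2U}(s_0)=\max\{1/2,\,2/8\}=V^\star(s_0)$. So $N_0(2U)\le8H+1$.

For the first rule, let the two children of each tree node be reached by two deterministic actions. Until the tree is exhausted, its root has optimistic value $1$. The policy $\pi$ then reaches a tip in the tree with bonus $1/8>7/64$. The rule therefore expands the whole tree.

For the second rule, let the two children be equally likely outcomes of a single action. Each pass expands one more level of the tree and of every corridor. No terminal state is expanded in the first $H-1$ passes after $s_0$, so the risky action keeps optimistic value $1$. These passes expand $2^{H-1}-1$ tree nodes. ∎

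## C Supporting Technical Lemmas

**Lemma C.1.** *Under Assumption 1, $T$ has a unique fixed point $V^\star$, and $T^kV\to V^\star$ for every $V$. Assumption 1 is preserved by making states terminal and by adding terminal actions.*

*Proof.* Case (D) is backward induction.

For finite substochastic models, Bertsekas and Tsitsiklis [2] prove the first sentence under two hypotheses. Some stationary policy must be proper, meaning $P_\pi^k\to0$. Every improper stationary policy must have total reward $-\infty$ from some state. In case (S) the first hypothesis is assumed. For the second, an improper policy has a closed class whose rows sum to $1$, and all its rewards on that class are negative.

Neither modification creates a cycle or an action of total weight $1$, and neither increases an entry of the matrix of a proper policy. This proves the second sentence. ∎

**Lemma C.2 (Comparison).** *If $V\le TV$ on $K$ and $V\le f$ off $K$, then $V\le V_K^f$. The same holds with all three inequalities reversed. Moreover, $V_K^{V^\star}=V^\star$, and $f\mapsto V_K^f$ is monotone and convex.*

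*Proof.* Let $T'$ be the Bellman operator of $\mathcal M[K,f]$. The hypothesis says that $V\le T'V$. By monotonicity of $T'$ and Lemma C.1, $V\le(T')^kV\to V_K^f$. The reverse statement is proved in the same way.

The identity $V_K^{V^\star}=V^\star$ follows from uniqueness, and monotonicity in $f$ follows from the first statement. For convexity, let $V=(1-\theta)V_K^f+\theta V_K^g$ with $\theta\in[0,1]$. Since $T$ is a maximum of affine maps, $V\ge TV$ on $K$. Off $K$ we have $V=(1-\theta)f+\theta g$. Hence $V\ge V_K^{(1-\theta)f+\theta g}$. ∎

## D Limitations

We count expansions rather than running time, and we report no experiments. The comparison with all planners also rests on three hypotheses. The examples below show that if any one of them is dropped, no planner has a constant ratio for any fixed $\beta$.

**The competitor's heuristic must be consistent.** Suppose that planners must be exact for all heuristics satisfying Assumption 2. Give $s_0$ a safe reward of $1$. Give it also deterministic moves to the head of a corridor of length $n$ and to states $y_1,\dots,y_n$. Let $U=0$ at the $y_i$ and $U=2$ elsewhere, and let all other rewards be zero. Every $y_i$ is terminal, except for one random $y_i$ that moves to the head of the corridor.

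Expanding $s_0$ and this state proves that the corridor has value at most $\beta U(y_i)=0$. Until a planner finds this state or finishes the corridor, its observations are compatible with an instance of value $2$. It therefore needs $\Omega(n)$ expansions in expectation.

In the nonnegative case, Theorem 5.4 still holds for inconsistent heuristics. It then compares with planners whose upper bounds come from backups $V(s)\leftarrow\min\{U'(s),TV(s)\}$ at expanded states, starting from $V=U'$. By Lemma 5.1 and monotonicity, such bounds never fall below $V_C^{U'}$, where $C$ is the set that Algorithm 2 computes from $U'$ and those states.

**There must be no adversary.** Give $s_0$ a safe reward of $1$ and a move to a minimizing opponent with $n$ terminal children. Let $U\equiv2$, and let every child pay $2$ except for one random child that pays $0$. Three expansions certify the value under any $\beta U$, but every exact planner needs $\Omega(n)$ in expectation.

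**The competitor must never err.** Give $s_0$ a safe reward of $1/2$ and a uniform move to $n$ terminal children, with $U\equiv1$. A fraction $1/2-\gamma$ of the children pay $1$, and the rest pay $0$.

Under the heuristic $\beta U$, any instance that agrees with this one at $s_0$ and has a different value must differ at a fraction at least $\gamma/\beta$ of the children. A tailored planner can check $O(\beta/\gamma)$ random children, answer $1/2$ if they are as expected, and otherwise search exhaustively. It errs with probability at most $1/3$ on every instance.

A planner with that error rate which is fast on all such instances could distinguish a fraction $1/2-\gamma$ of paying children from a fraction $1/2+\gamma$. For large $n$ this takes $\Omega(\gamma^{-2})$ expansions, by the standard bound for distinguishing two coins. The ratio is therefore unbounded as $\gamma\to0$.
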